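# Partial Sign-Flip inference with data-driven fixed components: the exact worst-case Type-I error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sign-flip tests that hold some components fixed and choose them after seeing the data, as does the Partial Eigen-Sign-Flip test for spatial regression with differential regularization. For independent symmetric signs and a statistic specified in advance, we determine the largest Type-I error over all statistics and selection rules, at every sample size and level. If at most $k$ components are fixed, a p-value of at most $2^{-m}$ is no more likely than at most $k$ tails in $m+k$ fair coin tosses. This bound is attained, does not involve the sample size, and holds for any data-driven subgroup of index at most $2^k$. We deduce the smallest monotone correction of the p-value that is valid for all such rules. If the number $j$ of fixed components is unrestricted, multiplying the p-value by $2^j$ leaves a worst-case error of one over all sample sizes, whereas multiplying it by $4^j$ gives exactly $((\sqrt5-1)/2)^m$ at level $2^{-m}$. For spatial regression with Gaussian errors and a fixed smoothing parameter, we also obtain a finite-sample bound that accounts for the bias.

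**Keywords:** Randomization tests, post-selection inference, semiparametric regression, polynomial method.

## 1 Introduction

This work concerns the Partial Eigen-Sign-Flip (PESF) test, proposed by Cavazzutti et al. [2024] for Spatial Regression with Partial Differential Equation regularization (SR-PDE). The test builds on the sign-flip score tests of Hemerik et al. [2020] and Ferraccioli et al. [2022, 2023]. It gains power by not flipping the components of the statistic that appear to be strongly biased. The available theory treats this set of components as given, while the procedure selects it from the residuals under test. We ask how much significance such a choice can create.

The choice of transformations in a randomization test has a long literature. Groups give valid tests [see, e.g., Hemerik and Goeman, 2018], and arbitrary subsets may not [Southworth et al., 2009]. Koning and Hemerik [2024] use well-chosen subgroups, and Ramdas et al. [2023] allow general distributions on the group; in both cases the choice does not use the responses. Data-driven choices can be handled by conditioning on a known selection mechanism, as in Hennessy et al. [2016], Basse et al. [2019], Zhang and Zhao [2023] and Freidling et al. [2024].

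For additive statistics, fixing a component amounts to discarding it. The problem is therefore related to inference after outlier removal, studied for specific rules by Ruppert and Carroll [1980] and Chen and Bien [2020], and to the sensitivity measure of Broderick et al. [2020].

We seek instead a guarantee for every rule, in the spirit of Berk et al. [2013]. The only such guarantee that we know of in the testing literature is the union bound. For $k$ fixed components out of $n$, it multiplies the p-value by a factor of order $n^k$. A related result free of $n$ is the compression theorem of Lovett et al. [2020] for decision lists whose conditions involve $k$ coordinates. That theorem has an unspecified constant in the exponent and does not cover general subgroups.

Here we solve the worst-case problem exactly, for uniformly distributed signs and a statistic specified in advance. The answer is described by one uniform random number: fixing $k$ components is, at worst, like deleting the first $k$ ones from its binary expansion. For fixed $k$ and a small p-value $p$, the factor of order $n^k$ is thereby replaced by approximately $(\log_2(1/p))^k/(2^k k!)$. The proof identifies sign vectors with the elements of a finite field and counts linearly independent polynomials.

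Section 2 recalls the model and the test. Section 3 shows that selection can invalidate the PESF test, and describes the rules that need no correction. Section 4 gives the worst-case law and its consequences. Section 5 reports critical values, and Section 6 discusses limitations. The proofs are collected in the Supporting Information.

## 2 Partial sign-flip tests

Consider the SR-PDE model [see, e.g., Sangalli, 2021]
$$\mathbf y=X\boldsymbol\beta+\boldsymbol\mu+\boldsymbol\epsilon .$$
Here $X$ is an $n\times q$ matrix of covariates, and $\boldsymbol\mu$ contains the values of an unknown smooth field $f$ at $n$ distinct locations. Let $\Psi$ be the $n\times N$ matrix of finite element basis evaluations, $P$ the penalty matrix and $\lambda>0$ the smoothing parameter. Write
$$\Lambda=I-\Psi(\Psi^\top\Psi+\lambda P)^{-1}\Psi^\top=\sum_{i=1}^n d_i\mathbf v_i\mathbf v_i^\top ,$$
with orthonormal eigenvectors $\mathbf v_i$. We take $X$, $\lambda$ and the $\mathbf v_i$ to be nonrandom.

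### 2.1 The Partial Eigen-Sign-Flip test

To test $H_0:\boldsymbol\beta=\boldsymbol\beta_0$, set $z_i=\mathbf v_i^\top(\mathbf y-X\boldsymbol\beta_0)$. For $q=1$, the score statistic is
$$t(\mathbf z)=n^{-1/2}\sum_{i=1}^n d_i\,(X^\top\mathbf v_i)\,z_i .\tag{1}$$
For $q>1$, let $t$ be any fixed measurable real function of this vector.

Let $G=\{-1,1\}^n$, a group under coordinatewise multiplication. For $J\subseteq\{1,\dots,n\}$, let $H_J$ be the subgroup of flips with $\pi_i=1$ for all $i\in J$. The one-sided partial sign-flip p-value is
$$p_J=\frac{\#\{\pi\in H_J:\ t(\pi\mathbf z)\ge t(\mathbf z)\}}{|H_J|}.\tag{2}$$
The PESF test uses
$$\hat J=\{i:\ |\mathbf v_i^\top(\mathbf y-X\hat{\boldsymbol\beta})|>h_n\},\qquad \hat{\boldsymbol\beta}=(X^\top\Lambda X)^{-1}X^\top\Lambda\mathbf y,\tag{3}$$
where the threshold $h_n$ is a multiple of the estimated error variance.

### 2.2 Reduction to the signs

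Suppose that $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I)$ and that there is no bias; we return to the bias in Section 4.3. Under $H_0$, given $|z_1|,\dots,|z_n|$, the vector $S$ of signs of $\mathbf z$ is uniform on $G$, and the statistic is a function $T(S)$.

We therefore consider a uniform $S\in G$ and an arbitrary $T:G\to\mathbb R$. For a subgroup $H$ of $G$, define
$$p_H(s)=\frac{\#\{s'\in sH:\ T(s')\ge T(s)\}}{|H|},\qquad j(H)=\log_2\frac{|G|}{|H|}.$$
Thus $j(H_J)=|J|$. Other subgroups arise, for instance, by forcing selected components to be flipped together.

**Definition 1** (Selection rule). A selection rule assigns a subgroup $H(s)$ to each $s\in G$, and its p-value is $p=p_{H(S)}(S)$. The rule has *budget* $k$ if $j(H(s))\le k$ for all $s$. A p-value is *valid* if $\mathbb P(p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

## 3 Selection effect on Partial Eigen-Sign-Flip inference

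Proposition 3 of Cavazzutti et al. [2024] concerns a nonrandom set $J$. Its conclusion does not extend in general to the rule (3), even without bias. The reason is the variance inflation caused by trimming around a preliminary estimate, known from Ruppert and Carroll [1980]. We denote by $\phi$ and $\Phi$ the standard normal density and distribution function.

**Proposition 1.** *Assume $H_0$, $q=1$, $f=0$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I)$. Let $n-N\to\infty$ and $X=\sum_{i:\,d_i=1}\mathbf v_i$. Suppose that $h_n/\sigma\to c\in(0,\infty)$ in probability. Then, for $0<\alpha<1/2$,*
$$\mathbb P(p_{\hat J}\le\alpha)\to1-\Phi\big(\Phi^{-1}(1-\alpha)/\kappa\big)>\alpha,$$
*where $\kappa^2=1+2a+a^2/\omega$, with $a=2c\,\phi(c)$ and $\omega=\int_{-c}^c x^2\phi(x)\,dx$.*

See Section 1.1 of the Supporting Information for the proof. At $\alpha=0.05$, the limit is about $0.18$, $0.089$ and $0.055$ for $c=1,2,3$. The simulations of Cavazzutti et al. [2024], which use other designs, do not show such inflation.

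Some rules do not inflate the error at all. To characterize them without the slack due to discreteness, we break ties at random. Let $\tilde p$ be defined as $p$, except that the points with $T(s')=T(s)$ are counted with weight $\xi$, where $\xi$ is an independent uniform variable on $(0,1)$.

**Proposition 2.** *Fix a selection rule, and set $C(s)=sH(s)$. Then $\tilde p$ is valid for every $T$ if and only if $C(s')=C(s)$ whenever $s'\in C(s)$. In that case $p$ is also valid.*

The sufficiency of this partition condition is the standard argument for conditional randomization tests [Zhang and Zhao, 2023]. Section 1.1 of the Supporting Information proves both directions. The condition holds for any rule that uses only $|z_1|,\dots,|z_n|$. Rule (3) also uses the signs, through $\hat{\boldsymbol\beta}$ and $h_n$.

## 4 Inference under arbitrary selection

Let $U$ be uniform on $(0,1)$. Let $U_j$ be the number obtained by deleting the first $j$ ones from the binary expansion of $U$, with $U_0=U$. For example,
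$$U=0.0100101\ldots,\qquad U_1=0.000101\ldots,\qquad U_2=0.00001\ldots$$
We allow the critical value to depend on the number of fixed components. For a sequence $\boldsymbol\alpha=(\alpha_0,\alpha_1,\dots)$ in $[0,1]$, define
$$W_n(\boldsymbol\alpha)=\mathbb P\big(U_j<2^{j-n}\lfloor2^{n-j}\alpha_j\rfloor\text{ for some }0\le j\le n\big),$$
$$W(\boldsymbol\alpha)=\mathbb P\big(U_j\le\alpha_j\text{ for some }j\ge0\big).$$

**Theorem 1.** *Let $n\ge1$ and let $S$ be uniform on $G$. For every $T:G\to\mathbb R$ and every $\boldsymbol\alpha$,*
$$\mathbb P\big(p_H(S)\le\alpha_{j(H)}\text{ for some subgroup }H\big)\le W_n(\boldsymbol\alpha).\tag{4}$$
*Equality holds for $T^*(s)=\sum_i2^{-i}s_i$, even if only the subgroups $H_J$ are allowed. Moreover, $W_n(\boldsymbol\alpha)$ increases to $W(\boldsymbol\alpha)$ as $n\to\infty$.*

Section 1.2 of the Supporting Information contains the proofs of this theorem and of the two corollaries below.

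It follows that the critical values $\boldsymbol\alpha$ keep a given level, for all sample sizes, statistics and rules, if and only if $W(\boldsymbol\alpha)$ does not exceed that level. Since (4) is simultaneous over $H$, it also covers choices made at random or by visual inspection. A single linear statistic is least favorable for all $\boldsymbol\alpha$, so nonlinear statistics and general subgroups add nothing to the worst case.

### 4.1 Bounded number of fixed components

For $0<\alpha\le1$, let $m=\lfloor\log_2(1/\alpha)\rfloor$ and define
$$F_k(\alpha)=\frac{\alpha}{2^k}\binom{m+k}{k}+\frac1{2^{m+k}}\sum_{l=0}^{k-1}\binom{m+k}{l},\qquad F_k(0)=0.\tag{5}$$
This is the linear interpolation of the values
$$F_k(2^{-m})=\mathbb P\big(\mathrm{Bin}(m+k,1/2)\le k\big),\qquad m=0,1,2,\dots$$

**Corollary 1.** *The supremum of $\mathbb P(p\le\alpha)$, over all $n$, all $T$ and all rules with budget $k$, is $F_k(\alpha)$. The corrected p-value $F_k(p)$ is valid in all these cases. Every nondecreasing $g:[0,1]\to[0,1]$ for which $g(p)$ is valid in all these cases satisfies $g\ge F_k$.*

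At level $2^{-m}$ the supremum is attained by an elementary example. Take $n=m+k$ and $T(s)=\sum_is_i$. Whenever at most $k$ signs are negative, fix $k$ components that include the negative ones; this gives $p=2^{-m}$. The corollary says that no larger sample, other statistic or other rule gives a larger error.

**Remark 1.** For fixed $k$, formula (5) gives
$$F_k(p)\sim p\,\frac{(\log_2(1/p))^k}{2^k\,k!}\qquad\text{as }p\to0 .$$
Hence the corrected p-value $F_k(\min_{|J|\le k}p_J)$ loses at most a power of a logarithm against the best set of at most $k$ components.

The minimizing set is easy to find when $q=1$. In that case $p_J$ is the proportion of subsets of $J^c$ over which the summands of (1) have a nonpositive total. Among sets of size $j$, it is therefore minimized by fixing the $j$ smallest summands.

**Remark 2.** Suppose that $p$ is estimated from $M$ independent uniform flips, drawn from the subgroup after its selection. Given the data, the number of flipped statistics at least as large as the observed one is $\mathrm{Bin}(M,p)$. The proof of Corollary 1 shows that $F_k$ is the distribution function of $U_k$. This count is thus stochastically at least $\mathrm{Bin}(M,U_k)$, which calibrates the Monte Carlo test. For two-sided tests, one doubles the smaller of the corrected p-values for $T$ and $-T$.

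### 4.2 Unbounded number of fixed components

Rule (3) has no budget set in advance. A natural attempt at a correction is to multiply $p$ by the index $2^j$ of the selected subgroup. This fails completely in the worst case, whereas higher powers of the index can be calibrated exactly.

**Corollary 2.** *Let $c,m\ge1$ be integers, and let $\rho_c$ be the smallest positive root of $2\rho=1+\rho^{c+1}$. Write $j=j(H(S))$. Over all $n$, all $T$ and all rules,*
$$\sup\ \mathbb P\big(2^{cj}\,p\le2^{-m}\big)=\rho_c^{\,m}.$$
*In particular, $\rho_1=1$ and $\rho_2=(\sqrt5-1)/2$. For every rule, $\min\{1,\rho_c^{\,\lfloor\log_2(1/p)\rfloor-cj}\}$ is a valid p-value.*

### 4.3 Biased components

We now return to SR-PDE, where $z_i$ has mean $\mathbf v_i^\top\boldsymbol\mu$ under $H_0$. The premise of the PESF test is that these means are concentrated on a small set $B$, unknown to the analyst. We measure the remaining bias by
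$$\delta_B^2=\sigma^{-2}\sum_{i\notin B}(\mathbf v_i^\top\boldsymbol\mu)^2 .$$

**Theorem 2.** *Assume $H_0$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I)$, with $X$, $\lambda$ and the $\mathbf v_i$ nonrandom. For every nonrandom set $B$, every data-driven set $J$ and every $\boldsymbol\alpha$, the p-value (2) satisfies*
$$\mathbb P\big(2^{|B\setminus J|}\,p_J\le\alpha_{|J\setminus B|}\big)\le\Phi\big(\Phi^{-1}(W(\boldsymbol\alpha))+\delta_B\big).\tag{6}$$
*Conversely, suppose that $q=1$, and that $d_i>0$ for all $i\in B$ and for $\nu\ge1$ further indices. Then the supremum of the left-hand side, over covariates, selections $J$ and fields with $\delta_B=0$, is at least $W_\nu(\boldsymbol\alpha)$.*

We prove this result in Section 1.3 of the Supporting Information. For $\delta_B=0$, the bound is $W(\boldsymbol\alpha)$, and it is sharp as $\nu\to\infty$.

The theorem separates two selection errors. A biased component that is flipped costs a factor of two. An unbiased component that is fixed costs one unit of budget. Fixing a biased component costs nothing.

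For example, suppose that a nonrandom set $J_0$ of low-frequency components is always fixed. Suppose also that at most $k$ further components are selected, and that at most $b$ components outside $J_0$ have nonzero mean. Taking $B$ to be the union of $J_0$ and these biased components shows that $F_k(\min\{1,2^bp_J\})$ is valid.

## 5 Numerical illustration

Table 1 evaluates formula (5); no simulation is involved. For comparison, it includes the critical value given by the union bound over all sets $J$ with $|J|\le k$. We take $n=225$, the sample size in the simulations of Cavazzutti et al. [2024].

| $k$ | Worst-case error without correction | Sharp critical value $F_k^{-1}(0.05)$ | Union bound, $n=225$ |
|---|---|---|---|
| 0 | 0.050 | $5.0\cdot10^{-2}$ | $5.0\cdot10^{-2}$ |
| 1 | 0.156 | $1.2\cdot10^{-2}$ | $2.2\cdot10^{-4}$ |
| 2 | 0.297 | $3.4\cdot10^{-3}$ | $1.9\cdot10^{-6}$ |
| 3 | 0.445 | $1.1\cdot10^{-3}$ | $2.6\cdot10^{-8}$ |
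| 4 | 0.582 | $3.8\cdot10^{-4}$ | $4.7\cdot10^{-10}$ |
| 5 | 0.697 | $1.3\cdot10^{-4}$ | $1.0\cdot10^{-11}$ |

Table 1: One-sided tests at nominal level 0.05, with uniform signs and budget $k$. Critical values are rounded down.

One freely chosen component can triple the error. With three, the sharp critical value is more than four orders of magnitude larger than that of the union bound, and it remains within reach of Monte Carlo resampling.

## 6 Discussion

For uniform signs, we have determined the largest effect that a data-driven choice of subgroup can have on the level of a sign-flip test. There are then two ways to account for selection in the PESF test. One may select from the magnitudes of the null residuals, which requires no correction for selection. Alternatively, one may select freely and use the corrections of Section 4. These cannot be improved uniformly over statistics and rules when the budget is fixed. They may, however, be very conservative for a particular statistic and rule, especially when many components are fixed.

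The statistic must be specified in advance, so choosing $\lambda$ from the same responses is not covered. Theorem 2 requires Gaussian errors, and it is informative only when $\delta_B$ is small. Our proof also relies on the field structure available for sign-flips, and we leave open the exact worst case for permutation tests with data-driven fixed indices.

---

# Supporting Information

## 1 Proofs

### 1.1 Proofs of the results on the selection effect

*Proof of Proposition 1.* Rescale so that $\sigma=1$. Only the indices with $d_i=1$ contribute to (1), and their number $\nu\ge n-N$ diverges. All sums below run over these indices. The corresponding $z_i$ are independent standard normal variables. If $\bar z$ is their mean, then $\hat\beta-\beta_0=\bar z$, so component $i$ is flipped exactly when $|z_i-\bar z|\le h_n$.

Let $\psi_{b,h}(x)=x\,\mathbf 1\{|x-b|\le h\}$. Its mean under the standard normal law is $\phi(b-h)-\phi(b+h)$. These functions form a VC class with a square-integrable envelope, hence a Donsker class, and they are $L^2$-continuous in $(b,h)$. The empirical process evaluated at $\psi_{\bar z,h_n}-\psi_{0,c}$ is therefore $o_P(1)$ [van der Vaart, 1998, Lemma 19.24]. It follows that
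$$
\begin{aligned}
Z_\nu:=\nu^{-1/2}\sum_i\psi_{\bar z,h_n}(z_i)
&=\nu^{-1/2}\sum_i\psi_{0,c}(z_i)+\sqrt\nu\,\{\phi(\bar z-h_n)-\phi(\bar z+h_n)\}+o_P(1)\\
&=\nu^{-1/2}\sum_i\{\psi_{0,c}(z_i)+az_i\}+o_P(1),
\end{aligned}
$$
where the second line uses the mean value theorem. Thus $Z_\nu$ is asymptotically normal, with mean zero and variance $\omega+2a\omega+a^2=\kappa^2\omega$.

The terms $\psi_{\bar z,h_n}(z_i)$ are bounded in absolute value by $h_n+|\bar z|$. By the uniform law of large numbers, their mean square tends in probability to $\omega$. The Berry–Esseen theorem, applied to the flips given the data, yields $p_{\hat J}=1-\Phi(Z_\nu/\sqrt\omega)+o_P(1)$. This gives the stated limit, which exceeds $\alpha$ because $\kappa>1$. $\square$

*Proof of Proposition 2.* Under the stated condition, the sets $C(s)$ partition $G$. Given its block, $S$ is uniform on that block, so its randomized rank $\tilde p$ is uniform on $(0,1)$. Also $p\ge\tilde p$.

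Conversely, suppose that $\tilde p$ is valid for every $T$. Replacing $(T,\xi)$ by $(-T,1-\xi)$ changes $\tilde p$ into $1-\tilde p$. Hence $\tilde p$ is exactly uniform. For injective $T$, set
$$w_s=1/|C(s)|,\qquad a_s=w_s\,\#\{x\in C(s):T(x)>T(s)\}.$$
Given $S=s$, the variable $\tilde p$ is uniform on $(a_s,a_s+w_s)$. Therefore
$$\sum_{s\in G}w_s^{-1}\mathbf 1_{(a_s,\,a_s+w_s)}=2^n\quad\text{almost everywhere on }(0,1).\tag{S1}$$

Fix $s$, a point $s'\in C(s)\setminus\{s\}$ and a set $A\subseteq G\setminus\{s,s'\}$. Let $T_1$ be an injective statistic that ranks $A$ highest, then $s$, then $s'$, then the other points. Let $T_2$ be obtained by exchanging the values at $s$ and $s'$. Subtract (S1) for $T_2$ from (S1) for $T_1$. Only the terms for $s$ and $s'$ can remain.

Write $D_{a,w}=w^{-1}(\mathbf 1_{(a,a+w)}-\mathbf 1_{(a+w,a+2w)})$. The term for $s$ contributes $D_{a,w_s}$, where $a=w_s|A\cap C(s)|$. If $s\notin C(s')$, the term for $s'$ contributes zero, which is impossible. Hence $s\in C(s')$, and that term contributes $-D_{a',w_{s'}}$, where $a'=w_{s'}|A\cap C(s')|$.

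Cancellation forces $w_s=w_{s'}$ and $a=a'$. Thus $|A\cap C(s)|=|A\cap C(s')|$ for every $A$. Taking singletons gives $C(s)=C(s')$. $\square$

### 1.2 Proofs of the results on arbitrary selection

We use two classical ideas: the triangular criterion for linear independence [Babai and Frankl, 1992], and the description of Reed–Muller codes through exponents with few binary ones [Kasami et al., 1968]. The steps that we need from both are proved below.

For an integer $u\ge0$, let $\mathrm{wt}(u)$ be the number of ones in its binary expansion. Let $r_j(u)$ be the integer obtained by replacing its $j$ most significant ones by zeros, with $r_j(u)=0$ if $\mathrm{wt}(u)\le j$.

**Lemma 1.** *If $a,e\ge0$ are integers and $\mathrm{wt}(e)\le j$, then $r_j(a+e)\le a$.*

*Proof.* Let $u=a+e$. We may assume that $r_j(u)>0$. Then $u^*=u-r_j(u)$ has exactly $j$ ones, all more significant than the leading one of $r_j(u)$. Every integer in $(u^*,u]$ has the form $u^*+r$ with $1\le r\le r_j(u)$, and so has weight $j+\mathrm{wt}(r)>j$. Since $e\le u$ and $\mathrm{wt}(e)\le j$, we must have $e\le u^*$. Hence $a=u-e\ge r_j(u)$. $\square$

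*Proof of Theorem 1.* Set $L_j=\lfloor2^{n-j}\alpha_j\rfloor$ for $0\le j\le n$, and
$$E=\{u\in\{0,\dots,2^n-1\}:\ r_j(u)<L_j\text{ for some }0\le j\le n\}.$$
The number $2^{-j}U_j$ is obtained from $U$ by replacing its first $j$ ones by zeros. Hence, almost surely,
$$\lfloor2^{n-j}U_j\rfloor=r_j(\lfloor2^nU\rfloor).$$
Since $\lfloor2^nU\rfloor$ is uniform on $\{0,\dots,2^n-1\}$, we obtain $W_n(\boldsymbol\alpha)=|E|/2^n$.

Let $R$ be the set of $s\in G$ such that $p_H(s)\le\alpha_{j(H)}$ for some $H$. To prove (4), we show that $|R|\le|E|$.

*Step 1: one function for each point of $R$.* Fix a group isomorphism between $G$ and the additive group of the field $\mathbb F$ with $2^n$ elements, and identify the two. For $s\in R$, choose a subgroup $H_s$ with $p_{H_s}(s)\le\alpha_{j(H_s)}$. Define
$$A_s=\{x\in s+H_s:\ x\ne s,\ T(x)\ge T(s)\}.$$
With $j=j(H_s)$, the integer $|A_s|+1$ equals $2^{n-j}p_{H_s}(s)$. Therefore
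$$|A_s|\le L_j-1.\tag{S2}$$
Define $g_s:\mathbb F\to\mathbb F$ by
$$g_s(x)=\mathbf 1_{s+H_s}(x)\prod_{x'\in A_s}(x-x').$$
Then $g_s(s)\ne0$. Moreover, $g_s(x)=0$ whenever $x\ne s$ and $T(x)\ge T(s)$, because such an $x$ lies either outside $s+H_s$ or in $A_s$.

*Step 2: the functions are linearly independent over $\mathbb F$.* Suppose that $\sum_{s\in R}c_sg_s=0$, with some coefficient nonzero. Among the points with nonzero coefficient, choose $s_0$ that maximizes $T$. By Step 1, $g_s(s_0)=0$ for every other such point $s$. Evaluation at $s_0$ gives $c_{s_0}g_{s_0}(s_0)=0$, a contradiction.

*Step 3: the functions lie in the span of $\{x\mapsto x^u:u\in E\}$.* Fix $s\in R$ and let $j=j(H_s)$. The subgroup $H_s$ is the common kernel of $j$ linear forms $\ell_1,\dots,\ell_j:\mathbb F\to\mathbb F_2$ over $\mathbb F_2$. Thus
$$\mathbf 1_{s+H_s}(x)=\prod_{i=1}^j\big(1+\ell_i(s)+\ell_i(x)\big).$$
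Every such linear form can be written as $x\mapsto\sum_{l=0}^{n-1}(cx)^{2^l}$ for some $c\in\mathbb F$ [Lidl and Niederreiter, 1997, Theorem 2.24]. The indicator is therefore a linear combination of products of at most $j$ factors $x^{2^l}$, with $0\le l<n$.

Two equal factors $x^{2^l}$ can be merged into $x^{2^{l+1}}$, and $x^{2^n}=x$ on $\mathbb F$. Each merger lowers the number of factors, so we end with distinct factors. Hence the indicator is a linear combination of functions $x^e$ with $0\le e<2^n$ and $\mathrm{wt}(e)\le j$.

By (S2), $g_s$ is a linear combination of functions $x^{a+e}$, with $e$ as above and $0\le a\le L_j-1$. There are two cases.

- If $a+e<2^n$, put $u=a+e$. Lemma 1 gives $r_j(u)\le a<L_j$.
- If $a+e\ge2^n$, put $u=a+e-2^n+1$. Then $x^{a+e}=x^u$ on $\mathbb F$. Since $e\le2^n-1$, we have $1\le u\le a$, and so $r_j(u)\le u<L_j\le2^n$.

In both cases $u\in E$. Steps 2 and 3 give $|R|\le|E|$, which proves (4).

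*Step 4: equality.* Return to sign vectors, and set $u(s)=\sum_{i:\,s_i=-1}2^{n-i}$. This is a bijection from $G$ onto $\{0,\dots,2^n-1\}$, and $T^*(s)=1-2^{-n}-2^{1-n}u(s)$. Given $s$ and $j\le n$, let $J$ consist of the first $j$ indices with $s_i=-1$. If there are fewer than $j$, take them all and add other indices until $|J|=j$.

The points $s'$ that agree with $s$ on $J$ and satisfy $T^*(s')\ge T^*(s)$ are exactly those with
$$u(s)-r_j(u(s))\le u(s')\le u(s).$$
Consequently $p_{H_J}(s)=\{r_j(u(s))+1\}/2^{n-j}$, which is at most $\alpha_j$ exactly when $r_j(u(s))<L_j$. Every $s$ with $u(s)\in E$ is thus rejected by some $H_J$, and equality holds in (4).

*Step 5: the limit.* Let $\tau_j$ be the position of the $j$th one in $U$, with $\tau_0=0$. The digits after $\tau_j$ are independent fair bits. Hence
$$U_j=2^{\,j-\tau_j}\,U',\tag{S3}$$
where $U'$ is uniform on $(0,1)$ and independent of $\tau_j$. In particular, $U_j$ has no atoms.

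For each $j$, the numbers $2^{j-n}\lfloor2^{n-j}\alpha_j\rfloor$ increase to $\alpha_j$. The events defining $W_n(\boldsymbol\alpha)$ therefore increase to $\{U_j<\alpha_j\text{ for some }j\}$, which has probability $W(\boldsymbol\alpha)$. $\square$

*Proof of Corollary 1.* Take $\alpha_j=\alpha$ for $j\le k$, and $\alpha_j=0$ otherwise. The rejections in Step 4 then use at most $k$ fixed components, so the required supremum is $W(\boldsymbol\alpha)$.

Deleting the first one maps $x\in[2^{-l},2^{1-l})$ to $2(x-2^{-l})<x$. Thus $U_0\ge U_1\ge\cdots$, and $W(\boldsymbol\alpha)=\mathbb P(U_k\le\alpha)$. For $k=0$ this equals $\alpha$. For $k\ge1$, we have $\mathbb P(\tau_k=l)=\binom{l-1}{k-1}2^{-l}$, and (S3) gives
$$\mathbb P(U_k\le\alpha)=\sum_{l\ge k}\binom{l-1}{k-1}\min\{2^{-l},\,2^{-k}\alpha\}.$$
The terms with $l\le m+k$ sum to $2^{-k}\alpha\binom{m+k}{k}$. The other terms sum to $\mathbb P(\tau_k>m+k)=\mathbb P(\mathrm{Bin}(m+k,1/2)<k)$. This is (5).

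The function $F_k$ is continuous and strictly increasing from $[0,1]$ onto itself. Hence
$$\mathbb P(F_k(p)\le\alpha)=\mathbb P(p\le F_k^{-1}(\alpha))\le\alpha .$$
Finally, if $g$ is nondecreasing and $g(p)$ is valid, then $g(x)\ge\mathbb P(g(p)\le g(x))\ge\mathbb P(p\le x)$. Taking the supremum over $n$, $T$ and the rules gives $g(x)\ge F_k(x)$. $\square$

*Proof of Corollary 2.* By Theorem 1, the supremum is $W(\boldsymbol\alpha)$ with $\alpha_j=2^{-m-cj}$. Up to a null set, $U_j\le2^{-m-cj}$ holds exactly when the first $m+cj+j$ digits of $U$ contain at most $j$ ones.

Consider the walk that starts at zero and moves by $+1$ at each zero digit and by $-c$ at each one. If the preceding event holds for some $j$, the walk is at least $m$ at time $m+cj+j$, so it has visited $m$. Conversely, if it visits $m$ after exactly $j$ ones, it has met $m+cj$ zeros, and the event holds for that $j$. Thus $W(\boldsymbol\alpha)$ is the probability of visiting $m$.

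Let $\rho$ be the probability of visiting $1$. Upward steps have size one, so the strong Markov property gives probability $\rho^m$ of visiting $m$. Conditioning on the first step gives $2\rho=1+\rho^{c+1}$.

For $c=1$, the only root is $1$. For $c\ge2$, the walk drifts to $-\infty$, so $\rho^m\to0$ and $\rho<1$. By strict convexity, the equation has only one root in $(0,1)$. Hence $\rho=\rho_c$ in both cases.

The last assertion follows because $\lfloor\log_2(1/p)\rfloor-cj\ge m$ is equivalent to $2^{cj}p\le2^{-m}$. $\square$

### 1.3 Proof of the result on biased components

*Proof of Theorem 2.* The group $H_{J\cup B}$ has index $2^{|B\setminus J|}$ in $H_J$. Counting only its elements in the numerator of (2) gives
$$2^{|B\setminus J|}\,p_J\ge p_{J\cup B}.$$
The event in (6) is therefore contained in
$$\mathcal E=\{p_{B\cup J'}\le\alpha_{|J'|}\text{ for some }J'\subseteq B^c\},$$
which depends only on $\mathbf z$. If $B^c$ is empty, then $p_B=1$ and the bound is immediate, so assume otherwise.

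Under $H_0$, the $z_i$ are independent $\mathcal N(\mathbf v_i^\top\boldsymbol\mu,\sigma^2)$ variables. Let $\mathbb P_0$ be the law obtained by setting the means outside $B$ to zero. Under $\mathbb P_0$, condition on $(z_i)_{i\in B}$ and $(|z_i|)_{i\notin B}$. The signs outside $B$ are then uniform, and $t$ is a fixed function of them. Moreover, $p_{B\cup J'}$ is the p-value obtained by fixing $J'$ among these signs. Theorem 1 gives $\mathbb P_0(\mathcal E)\le W(\boldsymbol\alpha)$.

The two laws of $\mathbf z$ are normal with covariance $\sigma^2I$, and their means are at distance $\sigma\delta_B$. By the Neyman–Pearson lemma, a half-space maximizes the $\mathbb P$-probability among events of given $\mathbb P_0$-probability. Hence $\mathbb P(\mathcal E)\le\Phi(\Phi^{-1}(\mathbb P_0(\mathcal E))+\delta_B)$, which proves (6).

For the converse, relabel the indices so that $B=\{1,\dots,b\}$ and $d_1,\dots,d_{b+\nu}>0$. For $\eta,\theta>0$, take
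$$X=\sum_{i=1}^{b+\nu}\eta^id_i^{-1}\mathbf v_i,\qquad\boldsymbol\mu=\theta\sum_{i=1}^b\mathbf v_i .$$
The locations are distinct, so some smooth field has these values. We have $\delta_B=0$ and $t(\mathbf z)=n^{-1/2}\sum_{i\le b+\nu}\eta^iz_i$.

Let first $\eta\to0$ and then $\theta\to\infty$. With probability tending to one, $z_1,\dots,z_b$ are positive, and
$$\eta^i|z_i|>\sum_{i<l\le b+\nu}\eta^l|z_l|\qquad\text{for all }i\le b+\nu .$$
On this event, $t$ orders the first $b+\nu$ signs lexicographically, as $T^*$ does. Any flip that changes a sign in $B$ then lowers the statistic, so $2^bp_J=p_{J\cup B}$ for every $J$ disjoint from $B$.

Choose $J$ by applying the rule in Step 4 of the proof of Theorem 1 to the signs of $z_{b+1},\dots,z_{b+\nu}$, which are uniform. The probability in (6) then tends to $W_\nu(\boldsymbol\alpha)$. $\square$
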